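# Nearly Greedy Coordinate Descent for KL-Divergence NMF of Count Data in Amortized Time Nearly Linear in the Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For least squares non-negative matrix factorization (NMF) of rank $k$, a Gram matrix lets coordinate descent find and update the best variable of a row in $O(k)$ time. For the KL-divergence, no such matrix is available. Merely updating a given variable reads a row of the data, of length $n$, and finding the best variable takes order $nk$ time. Hsieh and Dhillon gave up variable selection for this loss for that reason.

We show that, after amortization, neither cost is necessary. We give a randomized method in which, with high probability, every update achieves a $1-\delta$ fraction of the largest decrease available from any one variable of the current row. For count data $V$ and fixed $\delta$, a run with $P$ alternations and $T$ updates takes
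$$\tilde O\big(Pk\,\mathrm{nnz}(V)+Tk+k^2\mathcal L_0\big)$$
real-arithmetic operations, where $\mathcal L_0$ is the initial objective value. This is the cost of the least squares method, up to logarithmic factors and a last term that is paid once for the whole run. For arbitrary non-negative data, a variant takes amortized time $\tilde O(k^3)$ per update after nearly linear setup, with logarithmic factors that also involve the numerical range of the input. No condition number appears in either bound. The proofs rest on a structural theorem: in $t$ nearly greedy updates, the fitted values move only about $\sqrt t$ times as far as one update can move them.

## 1. INTRODUCTION

Given a non-negative $m\times n$ matrix $V$ and a rank $k$, NMF looks for non-negative factors $W\in\mathbb R^{m\times k}$ and $H\in\mathbb R^{k\times n}$ with $WH\approx V$. When $V$ holds counts, the Poisson likelihood leads to the problem
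$$\min_{W,H\ge0}\ \mathcal L(W,H)=\sum_{i,j}\Big(V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}-V_{ij}+(WH)_{ij}\Big). \tag{1}$$
Usually $k$ is much smaller than $m$ and $n$. Solvers for (1) include multiplicative updates [10], cyclic coordinate descent [8, 7] and Newton methods [11].

Hsieh and Dhillon [8] showed experimentally that least squares NMF is solved much faster if each update goes to the variable that decreases the objective most. Their method, GCD, spends $O(k)$ time per update, so it can make many updates for each pass over $V$. They identified two obstacles to doing the same for (1):

1. Selecting a variable costs $O(nk)$, which is $k$ times the cost of updating it [8, Section 3].
2. The update itself costs $O(n)$, so every inner sweep costs another pass over $V$ [8, Section 4.2].

Their KL method, CCD, is therefore cyclic. Later work on cheap greedy selection [5, 9, 12, 13] concerns smooth losses. We know of no method for (1) that guarantees a constant fraction of the best decrease at every update at a cost of $o(nk)$ per update on dense data.

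In this paper we remove both obstacles in the amortized sense. The new method does not keep the product $WH$ up to date, and does not evaluate exactly even the step that it takes. Table 1 compares the costs.

**Table 1:** Costs when updating $W$ for dense $V$ and $k\le\min(m,n)$. The last two lines hold with high probability, for fixed $\delta$, and are amortized.

| Method | Selection | Per alternation | Per update | Once |
|---|---|---|---|---|
| GCD, least squares [8] | greedy | $O(mnk)$ | $O(k)$ | – |
| CCD, KL [8] | cyclic | $O(mnk)$ | order $n$ | – |
| Direct selection, KL | greedy | $O(mnk)$ | order $nk$ | – |
| This paper, KL, counts | $1-\delta$ of best | $\tilde O(mnk)$ | $\tilde O(k)$ | $\tilde O(k^2\mathcal L_0)$ |
| This paper, KL, any $V\ge0$ | $1-\delta$ of best | $\tilde O(mnk)$ | $\tilde O(k^3)$ | – |

The method tracks the benefit of every candidate update by sampling the entries whose fitted values have changed. Two facts make this work. First, greedy updates move the fit slowly, so few samples are needed. This holds although the KL loss has unbounded curvature. Second, the curvature of a variable can collapse, making old sampling errors large relative to what is being measured, but only few entries can cause this. We treat those entries exactly.

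The paper is organized as follows. Section 2 states the main theorem, defines the update rule and proves the movement bound. Section 3 gives the selection strategy and its analysis. Section 4 derives the bound for the full factorization and discusses related methods. Section 5 comments on implementation, and Section 6 concludes.

## 2. GREEDY COORDINATE DESCENT FOR NMF WITH KL-DIVERGENCE

### 2.1 The sub-problem for one row

With $H$ fixed, (1) separates over the rows of $W$. Up to a constant, each row $x$ minimizes a function
$$F(x)=c^\top x-\sum_{j=1}^n v_j\log y_j,\qquad y=Ax, \tag{2}$$
where $A\in\mathbb R^{n\times k}$, $A\ge0$, $v>0$ and $c>0$. Here $v$ lists the nonzero entries of a row of $V$, the matrix $A$ consists of the corresponding rows of $H^\top$, and $c_r=\sum_jH_{rj}$. An L1 penalty only increases $c$. A variable with $c_r=0$ has no effect and is omitted. Until Section 4, "row" means a row of $A$, and we call $v_j$ its *weight*.

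A point is *feasible* if $x\ge0$ and $Ax>0$. The largest decrease available from one variable is
$$\Delta(x)=\max_r\ \max_{s\ge -x_r}\ \big[F(x)-F(x+se_r)\big].$$
An update of one variable is *$\delta$-greedy* if it decreases $F$ by at least $(1-\delta)\Delta(x)$.

We count exact real operations, including $\exp$, $\log$ and random draws, at unit cost. The notation $\tilde O$ hides a fixed power of $\log R$, where $R$ is defined in the theorem.

**Theorem 1.** *Let $x^0$ be feasible, let $\delta\in(0,\frac12]$ and $\epsilon,\beta\in(0,1]$, and let $T_{\max}$ be a budget of updates. Let $R\ge2$ be a known upper bound on*
$$n,\quad k,\quad T_{\max},\quad 1/\delta,\quad 1/\epsilon,\quad 1/\beta,\quad \textstyle\sum_jv_j,\quad \Delta(x^0),\quad \max_rc_rx^0_r .$$
*With probability at least $1-\beta$, the following holds. Algorithm 2 makes $T\le T_{\max}$ updates, all of them $\delta$-greedy, and either $T=T_{\max}$ or $\Delta(x^T)\le2\epsilon$. Its running time is bounded as follows.*

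*(a) With $G=F(x^0)-F(x^T)$ and $v_{\min}=\min_jv_j$, variant (a) takes time*
$$\delta^{-5}\,\tilde O\big(nk+Tk+k^2G/v_{\min}\big).$$

*(b) If the nonzero entries of $A$, $c$ and $x^0$ also lie in $[1/R,R]$, variant (b) takes time*
$$\delta^{-5}\,\tilde O\big(nk+Tk^3\big).$$

The last term in (a) is charged to the decrease in the objective, and so it stays bounded however many updates are made. The proof occupies the rest of Sections 2 and 3.

By rescaling the variables we assume that $c_r=1$ for all $r$. In case (b), the nonzero entries of $A$ and $x^0$ then lie in $[R^{-2},R^2]$. Throughout,
$$\sigma=\delta/9,\qquad B=R^3,\qquad L=\lfloor\log_2R\rfloor+1,\qquad K=2\cdot10^8L^4,\qquad \eta=R^{-C},$$
where $C$ is a sufficiently large absolute constant.

### 2.2 Update rule for one element

We restrict the steps to a grid. The allowed magnitudes are $B(1-\sigma)^i$ for $i=0,\dots,I$, where $I$ is the least integer for which the two smallest magnitudes are at most $\sigma\epsilon/8$.

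A *probe* $\pi=(r,s)$ consists of a variable $r$ and a step $s$ of either sign and allowed magnitude. There are $p=\tilde O(k/\sigma)$ probes. A probe is *admissible* at $x$ if
$$-(1-\sigma)x_r\le s\le B-x_r.$$
Admissible probes preserve feasibility and the bound $x\le B$. Define
$$\ell_{\pi j}(y_j)=\log\max\Big\{\sigma,\ 1+\frac{sA_{jr}}{y_j}\Big\},\qquad \Gamma_\pi(x)=-s+\sum_jv_j\ell_{\pi j}(y_j). \tag{3}$$
Since $A_{jr}x_r\le y_j$, the cutoff at $\sigma$ is inactive for an admissible probe. In that case $\Gamma_\pi(x)=F(x)-F(x+se_r)$.

The *score* $\gamma_\pi(x)$ is $\max\{\Gamma_\pi(x),0\}$ if $\pi$ is admissible, and $0$ otherwise. Let $M(x)=\max_\pi\gamma_\pi(x)$, so that $M\le\Delta$. Given a threshold $\theta\ge\epsilon/4$, write $\bar M=\max\{M,\theta\}$.

**Lemma 1.** *Let $x\le B$ be feasible and let $\sum_jv_j\le B-1$. Then $\Delta\le2\bar M$. If $M\ge\theta/2$, then $M\ge(1-3\sigma)\Delta$.*

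*Proof.* Let $(r,s^*)$ attain $\Delta$. If $x_r+s^*>0$, the first-order condition gives $1\le\sum_jv_j/(x_r+s^*)$. Hence $x_r+s^*\le B-1$ and $|s^*|\le B$. Let $s_1$ be the second smallest allowed magnitude.

- If $|s^*|\ge s_1$, some allowed step lies between $(1-\sigma)^2s^*$ and $(1-\sigma)s^*$. It is admissible, and by concavity its decrease is at least $(1-\sigma)^2\Delta$.
- If $-s_1<s^*\le0$, then $\Delta\le s_1$.
- If $0<s^*<s_1$, the step $s_1$ is admissible and its decrease is at least $\Delta-s_1$.

In all cases $(1-\sigma)^2\Delta\le M+s_1\le M+\sigma\theta/2$. Both claims follow, since $\sigma\le1/18$. ∎

The next inequality says that a step with large curvature must be a poor step.

**Lemma 2.** *Let $x$ and $x+se_r$ be feasible. Put $\rho_j=sA_{jr}/y_j$ and $\Gamma=F(x)-F(x+se_r)$. Then*
$$\frac19\sum_jv_j\min\{1,\rho_j^2\}\ \le\ \sum_jv_j\Big(\frac{\rho_j}{2+\rho_j}\Big)^2\ \le\ 2\Delta(x)-\Gamma .$$

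*Proof.* The first inequality holds term by term. Let $\Gamma'\le\Delta(x)$ be the decrease for the step $s/2$. Then
$$2\Gamma'-\Gamma=-\sum_jv_j\log\Big(1-\frac{\rho_j^2}{(2+\rho_j)^2}\Big),$$
which gives the second. ∎

It will be enough to estimate poor probes coarsely. Write $\Gamma^-=\max\{-\Gamma,0\}$. A table $\hat\Gamma$ is *accurate at $x$* if
$$|\hat\Gamma_\pi-\Gamma_\pi|\le\frac\sigma2\sqrt{\theta\,(4\bar M+\Gamma_\pi^-)}\qquad\text{for every admissible }\pi. \tag{4}$$
Let $\hat\gamma$ be the scores computed from an accurate table. Then
$$|\hat\gamma_\pi-\gamma_\pi|\le\sigma\bar M\qquad\text{for every }\pi. \tag{5}$$
Indeed, the right side of (4) is at most $\sigma\bar M+\Gamma_\pi^-$. This proves (5) when $\Gamma_\pi\ge0$, and gives $\hat\Gamma_\pi\le\sigma\bar M$ when $\Gamma_\pi<0$.

### 2.3 How far greedy updates move the fit

Consider feasible points $x^0,\dots,x^T$ with $T\le R$, each obtained from the preceding one by a $\frac12$-greedy update. Write $y^t=Ax^t$ and $\Delta_t=\Delta(x^t)$, and assume that $\Delta_t>0$ for $t<T$. For $a\le b$ define
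$$d(a,b)^2=\sum_jv_j\min\Big\{1,\ \log^2\frac{y_j^b}{y_j^a}\Big\},$$
$$G(a,b)=F(x^a)-F(x^b),\qquad \Phi(a,b)=(b-a)\Delta_a+\sum_{a\le t<b}\Delta_t .$$
The function $d$ satisfies the triangle inequality. Since the updates are $\frac12$-greedy,
$$\sum_{a\le t<b}\Delta_t\le2G(a,b). \tag{6}$$

**Theorem 2.** *For every such sequence and all $0\le a<b\le T$,*
$$G(a,b)+d(a,b)^2\le K\,(b-a)\,\Delta_a .$$

For updates of equal size, the triangle inequality would only bound $d(a,b)^2$ by a multiple of $(b-a)^2\Delta_a$. The linear bound is what makes sampling affordable.

An interval $[a,a+w]$ is *dyadic* if $w$ is a power of two that divides $a$.

**Lemma 3.** *If $d(a,b)^2\le Q\,\Phi(a,b)$ for all $a<b$, then*
$$\sum_{[a,b]\subseteq[0,T]\ \mathrm{dyadic}}d(a,b)^2\le25\,QL\,\Phi(0,T).$$

*Proof.* Fix one of the at most $L$ lengths $w$. The interval $[0,w]$ contributes at most $Q\Phi(0,T)$. For $a\ge w$, choose $u\in(a-w,a]$ with the least $\Delta_u$, and put $S_a=\sum_{a-w<t<a+w}\Delta_t$. Then
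$$\Phi(u,a)\le\Phi(u,a+w)\le2w\Delta_u+S_a\le3S_a .$$
The triangle inequality gives $d(a,a+w)^2\le12QS_a$. Each $\Delta_t$ occurs in at most two of the sums $S_a$. ∎

*Proof of Theorem 2.* Call row $j$ *rising* in $[a,b]$ if $y^t_j>e\,y^a_j$ for some $t\in[a,b]$. Let $\mu(a,b)$ be the total weight of the rising rows.

**Step 1.** We show that, for every $\lambda\in(0,1/240]$,
$$G(a,b)+d(a,b)^2\le\frac{3(b-a)\Delta_a}{\lambda}+27\lambda\,\mu(a,b). \tag{7}$$
By shifting time we may take $[a,b]=[0,T]$, and we drop the arguments of $G$, $d$ and $\mu$. Let $T_r$ be the number of updates to variable $r$. Put
$$\xi=x^T-x^0,\qquad \rho_{jr}=\frac{A_{jr}\xi_r}{y^0_j},\qquad \zeta_j=\frac{y^T_j}{y^0_j},\qquad \omega(\rho)=\rho-\log(1+\rho).$$
Non-negativity of $A$, $x^0$ and $x^T$ gives
$$\sum_{r:\rho_{jr}<0}|\rho_{jr}|\le1,\qquad \sum_{r:\rho_{jr}>0}\rho_{jr}\le\zeta_j . \tag{8}$$
We will use the elementary bounds
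$$\omega(\rho)\le\rho^2\quad(\rho\ge-\tfrac12),\qquad \omega(\zeta-1)\ge\tfrac13\min\{1,\log^2\zeta\}\quad(\zeta>0). \tag{9}$$

For $T_r\ge1$, the step $\lambda\xi_r/T_r$ in variable $r$ is feasible at $x^0$, so it decreases $F$ by at most $\Delta_0$. Multiplying this inequality by $T_r/\lambda$ gives
$$-\nabla_rF(x^0)\,\xi_r\le\frac{T_r\Delta_0}{\lambda}+\sum_jv_j\frac{T_r}{\lambda}\,\omega\Big(\frac{\lambda\rho_{jr}}{T_r}\Big).$$
We also have the identity $-\nabla F(x^0)^\top\xi=G+\sum_jv_j\omega(\zeta_j-1)$. Summing over $r$ therefore yields
$$G+\sum_jv_j\omega(\zeta_j-1)\le\frac{T\Delta_0}{\lambda}+\sum_jv_jU_j,\qquad U_j=\sum_{r:T_r\ge1}\frac{T_r}{\lambda}\,\omega\Big(\frac{\lambda\rho_{jr}}{T_r}\Big). \tag{10}$$

*Rows that are not rising.* By (9) and Cauchy–Schwarz,
$$U_j\le\lambda\sum_{r:T_r\ge1}\frac{\rho_{jr}^2}{T_r}\le\lambda\sum_{t<T}\Big(\frac{y_j^{t+1}-y_j^t}{y_j^0}\Big)^2\le4e^2\lambda\sum_{t<T}\Big(\frac{y_j^{t+1}-y_j^t}{y_j^{t+1}+y_j^t}\Big)^2 .$$
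Apply Lemma 2 to each update, and then (6). These rows contribute at most $8e^2\lambda\sum_t\Delta_t\le120\lambda G\le G/2$ to $\sum_jv_jU_j$.

*Rising rows.* By (8) and (9), the terms of $U_j$ with $\rho_{jr}<0$ sum to at most $\lambda$. On $[0,\infty)$, the function $\omega$ is convex and increasing, with $\omega(0)=0$. It is therefore superadditive, and the other terms sum to at most $\omega(\lambda\zeta_j)/\lambda$. Consider
$$\Psi(\zeta)=\omega(\zeta-1)-\frac{\omega(\lambda\zeta)}{\lambda}=\frac{\log(1+\lambda\zeta)}{\lambda}-1-\log\zeta .$$
For $\zeta\le e$, (9) gives $\Psi(\zeta)\ge\frac13\min\{1,\log^2\zeta\}-8\lambda$. For $\zeta\ge e$ we have $\Psi'(\zeta)=(1+\lambda\zeta)^{-1}-\zeta^{-1}\ge0$, so the same bound holds there. Hence
$$\omega(\zeta_j-1)-U_j\ge\tfrac13\min\{1,\log^2\zeta_j\}-9\lambda .$$

Substituting both cases into (10) gives $G/2+d^2/3\le T\Delta_0/\lambda+9\lambda\mu$. This implies (7).

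**Step 2.** Let $\kappa=\max_{a<b}\mu(a,b)/\Phi(a,b)$, which is finite. By (7), the hypothesis of Lemma 3 holds with $Q=3/\lambda+27\lambda\kappa$.

Fix $[a,b]$ and measure time from $a$. Each $[a,t]$ is a union of at most $L$ dyadic intervals. If row $j$ is rising, then $\log y_j$ increases by more than $1$ along some such union. By Cauchy–Schwarz, the row contributes at least $v_j/L$ to the sum in Lemma 3. Therefore $\mu(a,b)\le25QL^2\Phi(a,b)$, and so
$$\kappa\le75L^2/\lambda+675\lambda L^2\kappa .$$
The choice $\lambda=1/(1350L^2)$ gives $\kappa\le\kappa_0:=202500L^4$.

**Step 3.** Use (7) again, now with $\lambda=1/(108\kappa_0)$. By (6),
$$27\lambda\mu(a,b)\le\Phi(a,b)/4\le(b-a)\Delta_a/4+G(a,b)/2 .$$
Moving $G(a,b)/2$ to the left side gives $G(a,b)+d(a,b)^2\le649\kappa_0(b-a)\Delta_a$. Finally, $649\kappa_0\le K$. ∎

## 3. VARIABLE SELECTION BY SAMPLING

### 3.1 Sampling the rows that have changed

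We need to find the rows affected by a displacement $\xi$ without computing $A\xi$. Tools of this kind come from interior point methods [1, 2]. We prove the version used here.

**Lemma 4.** *Vectors $\alpha_1,\dots,\alpha_n\in\mathbb R^k$ can be preprocessed in time $\tilde O(nk)$ to support two operations:*

- *replace one vector, in time $\tilde O(k)$;*
- *$\mathrm{Sample}(\xi,\tau)$, which returns a set $S$ containing each $j$ independently with probability $p_j=1-\exp(-(\alpha_j^\top\xi)^2/\tau)$, in time $\tilde O(k(1+|S|))$.*

*More precisely, for any adaptively chosen sequence of $R^{O(1)}$ operations, the outputs can be coupled with those of an exact sampler so that, with probability at least $1-\eta$, they agree and the time bounds hold.*

*Proof.* Place the rows at the leaves of a binary tree of height $h=\lceil\log_2n\rceil$. Give each row an independent vector $g_j\sim N(0,I_q/q)$, where $q=\tilde O(1)$. Each node $N$ stores the matrix $\sum_{j\in N}g_j\alpha_j^\top$. This gives the preprocessing and replacement times.

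Put $E_j=(\alpha_j^\top\xi)^2$ and $E_N=\sum_{j\in N}E_j$. In time $O(qk)$ we can compute
$$\hat E_N=\Big\|\sum_{j\in N}g_j\alpha_j^\top\xi\Big\|^2 .$$
For a fixed state $(\alpha,\xi)$, this is distributed as $E_N\chi_q^2/q$. For a suitable $q=O((h+1)^2\log(1/\eta))$, all the $\hat E_N$ are within a factor $e^{1/(2h+2)}$ of $E_N$, except with probability at most any fixed power of $\eta$. Call such a state *well estimated*.

Walk down from the root, choosing children in proportion to $\hat E$, and let $q_j$ be the probability of reaching leaf $j$. The value of $q_j$ is computed along the walk. In a well estimated state, $3\hat E_{\rm root}\,q_j\ge E_j$.

To sample, run a Poisson clock of rate $3\hat E_{\rm root}/\tau$ until time $1$. At each ring, walk to a leaf $j$, compute $E_j$ exactly, and accept $j$ with probability $E_j/(3\hat E_{\rm root}q_j)$. An accepted row is output and temporarily replaced by zero, and the rate is recomputed. All rows are restored at the end.

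In a well estimated state, each remaining row is accepted at rate exactly $E_j/\tau$, which gives the required distribution. Each ring is accepted with probability at least $1/5$. So, with high probability, there are never more than $O(\log(1/\eta))$ consecutive rejections.

It remains to deal with adaptivity. Consider the ideal process in which the caller interacts with exact exponential clocks of rates $E_j/\tau$. It visits $R^{O(1)}$ states, and these are independent of the $g_j$. By a union bound, they are all well estimated with high probability. Given the $g_j$, the real process has the same law of accepted rows and times until it first meets a state that is not well estimated. The two processes can therefore be coupled to agree up to that moment. ∎

### 3.2 Variable selection strategy

The method works in phases. A phase has a threshold $\theta$ and ends when no estimated score reaches it. In Sections 3.2–3.4, all weights are at least a given number $\nu>0$.

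We keep a *reference value* $\tilde y_j$ for every fitted value. The sampler holds the vectors $\alpha_j=\sqrt{v_j}\,A_{j,:}^\top/\tilde y_j$. For each column $r$, a balanced search tree keeps the rows sorted by $A_{jr}/\tilde y_j$. Changing one reference value takes time $\tilde O(k)$. Put
$$\tau_0=\frac{\nu}{64L^2\log(1/\eta)},\qquad \tau_1=\frac{\sigma^4\theta}{(200L)^2}.$$

---

**Algorithm 1** One phase

- Given: $A,v,\nu,\theta$, a starting point $x^0$ and a budget.
- Set $\tilde y=Ax^0$, build the data structures, and compute $\hat\Gamma^0=\Gamma(x^0)$ exactly.
- For $b=1,2,\dots$
  1. Let $\hat M_{b-1}$ be the largest score at $x^{b-1}$ according to $\hat\Gamma^{b-1}$. If $\hat M_{b-1}<\theta$ or the budget is used up, return $x^{b-1}$.
  2. For a probe $(r,s)$ attaining this score, set $x^b=x^{b-1}+se_r$.
  3. Call $\mathrm{Sample}(x^b-x^a,\tau_0)$ for every dyadic interval $[a,b]$ ending at $b$. Let $X$ be the union of the results. Then set $\tilde y_j=y^b_j$ for all $j\in X$.
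  4. Let $[a,b]$ be the longest dyadic interval ending at $b$, and put $\Omega_b=24K\sum_{a\le t<b}\hat M_t$. For each $r$, let $X_r$ consist of the $\min\{n,\lfloor2\Omega_b/\nu\rfloor\}$ rows with the largest $A_{jr}/\tilde y_j$. Add every $X_r$ to $X$.
  5. Draw $\Theta(\log(1/\eta))$ independent sets $S=\mathrm{Sample}(x^b-x^a,\tau_1)$. With $f_{\pi j}=v_j\big(\ell_{\pi j}(y_j^b)-\ell_{\pi j}(y^a_j)\big)$, set for every probe
  $$\hat\Gamma^b_\pi=\hat\Gamma^a_\pi+\sum_{j\in X}f_{\pi j}+\operatorname*{median}_S\sum_{j\in S\setminus X}\frac{f_{\pi j}}{p_j}.$$

---

The values $y^a_j$, $y^b_j$ and $p_j$ are computed only for the listed rows, in time $O(k)$ each. The sets $X_r$ are empty whenever $\Omega_b<\nu/2$.

**Theorem 3.** *Suppose that $x^0\le B$ is feasible, $\sum_jv_j\le B-1$, $\theta\ge\epsilon/4$, $M(x^0)\le5\theta$, and the budget is at most $R$. With probability at least $1-R^{O(1)}\eta$, Algorithm 1 has the following properties.*

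*(i) At every update, $M\ge(1-\sigma)\theta$ and the chosen probe has score at least $(1-3\sigma)M$.*

*(ii) If it returns before using up its budget, then $M\le\theta/(1-\sigma)$ at the returned point.*

*(iii) If it makes $T'$ updates, its running time is*
$$\tilde O\Big(\frac{nk}{\sigma}+\frac{T'k}{\sigma^5}+\frac{k^2T'\theta}{\sigma\nu}\Big).$$

We prove this in the next two subsections. By Lemma 4, we may assume that the sampler is exact.

### 3.3 Accuracy of the selection

**Reference values.** A call in Step 3 misses a given row with $|y_j^b-y_j^a|>\tilde y_j/(8L)$ with probability at most $\eta$. Assume that no such row is ever missed. The interval from the last reset of $\tilde y_j$ to time $b$ is a union of at most $2L$ dyadic intervals. Each was tested with the same $\tilde y_j$, and none returned $j$. So, after Step 3,
$$|y^b_j-\tilde y_j|\le\tilde y_j/4\qquad\text{for all }j. \tag{11}$$
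In Step 5, every $j\notin X$ also satisfies $y_j^a,y_j^b\ge\tilde y_j/2$.

**One increment.** Fix $\pi=(r,s)$ and $b$. Let $\tilde\rho_j=\min\{1,|s|A_{jr}/\tilde y_j\}$, with the reference values of Step 5 at time $b$. From (3), wherever the derivative exists,
$$|\ell_{\pi j}'(y)|\le\frac{\min\{1,|s|A_{jr}/y\}}{\sigma y}.$$
For $j\notin X$, it follows that
$$|f_{\pi j}|\le\frac{4v_j\tilde\rho_j}{\sigma}\cdot\frac{|y_j^b-y_j^a|}{\tilde y_j}.$$
If $y_j^a=y_j^b$ this term is zero. Otherwise
$$\frac{1-p_j}{p_j}\le\frac{\tau_1\tilde y_j^2}{v_j(y_j^b-y_j^a)^2}.$$
Given the past, each sampled sum in Step 5 is therefore an unbiased estimate of $\sum_{j\notin X}f_{\pi j}$, with variance at most $16\tau_1\sigma^{-2}\sum_{j\notin X_r}v_j\tilde\rho_j^2$. By Chebyshev's inequality and the median, with probability at least $1-\eta$,
$$\Big|(\hat\Gamma^b_\pi-\hat\Gamma^a_\pi)-(\Gamma_\pi(x^b)-\Gamma_\pi(x^a))\Big|\le\frac{8\sqrt{\tau_1}}{\sigma}\Big(\sum_{j\notin X_r}v_j\tilde\rho_j^2\Big)^{1/2}. \tag{12}$$
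Assume (12) for all $\pi$ and $b$. It does not refer to any later iterate, so the dependence of later iterates on these samples causes no difficulty. The rest of this subsection is deterministic.

**Consequences of an accurate table.** Suppose that $\hat\Gamma^t$ is accurate at $x^t$. If $\hat M_t<\theta$, then (5) gives (ii).

If $\hat M_t\ge\theta$, then (5) gives $M\ge(1-\sigma)\theta$, and hence $\bar M\le M/(1-\sigma)$. The chosen probe has score at least $M-2\sigma\bar M\ge(1-3\sigma)M$, which is (i). By Lemma 1, the update is $\frac12$-greedy. We also have $(1-\sigma)\bar M\le\hat M_t\le2M$, so
$$\Delta_t/3\le\hat M_t\le2\Delta_t . \tag{13}$$

**Every table is accurate.** We use induction on $t$, starting from the exact table at time $0$. If the earlier tables are accurate, then Theorem 2 applies to $x^0,\dots,x^t$.

Unwinding Step 5 expresses $\hat\Gamma^t-\hat\Gamma^0$ as a sum of at most $L$ increments. Their intervals $[a,b]$ follow the binary expansion of $t$, so each has length $w=b-a>t-b$. Fix one of them, and let
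$$J=\{j:y^t_j>e\,y^b_j\}.$$
Choose $u\in[a,b)$ with the least $\Delta_u$. By Theorem 2 and (13),
$$\sum_{j\in J}v_j\le d(b,t)^2\le\big(d(u,b)+d(u,t)\big)^2\le8Kw\Delta_u\le\Omega_b .$$

We claim that $X_r$ weighs at least as much as $J$. If $\Omega_b<\nu$, then $J$ is empty. Otherwise $X_r$ either contains all rows or has weight at least $\nu\lfloor2\Omega_b/\nu\rfloor\ge\Omega_b$. This proves the claim.

Now let $\pi=(r,s)$ be admissible at $x^t$. The set $X_r$ contains the rows with the largest $\tilde\rho_j$. By the claim, deleting $X_r$ removes at least as much from $\sum_jv_j\tilde\rho_j^2$ as deleting $J$ does. For $j\notin J$, (11) gives $y^t_j\le4\tilde y_j$. Hence
$$\sum_{j\notin X_r}v_j\tilde\rho_j^2\le\sum_{j\notin J}v_j\tilde\rho_j^2\le16\sum_jv_j\min\Big\{1,\Big(\frac{sA_{jr}}{y^t_j}\Big)^2\Big\}\le144\big(4\bar M+\Gamma_\pi^-\big). \tag{14}$$
The last step uses Lemmas 2 and 1, with $\bar M$ and $\Gamma_\pi$ evaluated at $x^t$. Thus the error made at time $b$ is controlled by the curvature at the present time $t$.

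Summing (12) over the increments gives
$$|\hat\Gamma^t_\pi-\Gamma_\pi(x^t)|\le\frac{96L\sqrt{\tau_1}}{\sigma}\sqrt{4\bar M+\Gamma^-_\pi}\le\frac\sigma2\sqrt{\theta(4\bar M+\Gamma_\pi^-)} .$$
This is (4). The induction is complete, and (i) and (ii) follow.

### 3.4 Time complexity analysis

Initialization costs $\tilde O(nk/\sigma)$. Each iteration costs $\tilde O(k/\sigma)$, plus the same amount for every row that it lists. It remains to count these rows.

By Lemma 1, $\Delta_0\le10\theta$. Theorem 2, (6) and Lemma 3 with $Q=K$ then give
$$\sum_{t<T'}\Delta_t=\tilde O(T'\theta),\qquad \sum_{[a,b]\subseteq[0,T']\ \rm dyadic}d(a,b)^2=\tilde O(T'\theta). \tag{15}$$

Consider a call $\mathrm{Sample}(x^b-x^a,\tau)$. Since $v_j\ge\nu$,
$$p_j\le\frac{v_j}{\min\{\tau,\nu\}}\min\Big\{1,\Big(\frac{y_j^b-y_j^a}{\tilde y_j}\Big)^2\Big\}.$$
At the time of the call, (11) holds for $y^u$, where $u$ is $b-1$ or $b$. Thus
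$$\frac{|y_j^b-y_j^a|}{\tilde y_j}\le\frac54\Big(\Big|\frac{y_j^b}{y_j^u}-1\Big|+\Big|\frac{y_j^a}{y_j^u}-1\Big|\Big).$$
Using $\min\{1,|e^z-1|\}\le2\min\{1,|z|\}$ and the triangle inequality, we obtain
$$\sum_jp_j=O\Big(\frac{d(a,b)^2+d(b-1,b)^2}{\min\{\tau,\nu\}}\Big).$$
With probability at least $1-\eta$, the call returns at most $2\sum_jp_j+\log(1/\eta)$ rows. By (15), Steps 3 and 5 therefore sample $\tilde O(T'/\sigma^4+T'\theta/\nu)$ rows in total.

Each time $t$ lies in at most $L$ of the intervals $[a,b)$ of Step 4. So (13) and (15) give $\sum_b\Omega_b=\tilde O(T'\theta)$, and Step 4 lists $\tilde O(kT'\theta/\nu)$ rows in total. This proves (iii) and completes the proof of Theorem 3. ∎

### 3.5 The complete method

Variant (b) replaces the rows of small weight by a random subsample. To set its rate, we need a bound on the terms of (3).

Every allowed magnitude is at least $\sigma\epsilon/16$. After an admissible probe, the updated variable is therefore at least $\sigma^2\epsilon/16$. Under the range assumption of (b), it follows that $y_j\ge R^{-O(1)}$ at every point reachable by admissible probes. At all these points, $|\ell_{\pi j}(y_j)|\le\Lambda$ for some $\Lambda$ with $1\le\Lambda=O(\log R)$. Put
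$$Z=\log\big(2p(R+1)^p/\eta\big)=\tilde O(k/\sigma).$$

---

**Algorithm 2** Nearly greedy coordinate descent for (2)

- Set $x=x^0$. While the budget is not used up:
  1. Compute $M(x)$ exactly. If $M(x)\le\epsilon$, stop. Otherwise set $\theta=M(x)/4$.
  2. In variant (a), set $\nu=v_{\min}$ and keep all rows. In variant (b), set $\nu=\sigma^2\theta/(400\Lambda^2Z)$ and keep the rows with $v_j\ge\nu$. Keep each other original row independently with probability $v_j/\nu$, giving it weight $\nu$.
  3. Run Algorithm 1 on the kept rows, and let $x$ be its output.

---

*Proof of Theorem 1.* Step 1 costs $\tilde O(nk/\sigma)$. If the algorithm stops there, Lemma 1 with $\theta=\epsilon$ gives $\Delta\le2\epsilon$.

**Variant (a).** By Theorem 3(i) and Lemma 1, every update decreases $F$ by at least $(1-6\sigma)\Delta$, and also by at least $\theta/2$. By Theorem 3(ii), a phase that ends before the budget is used up at least halves $M$. So there are $O(\log R)$ phases, and the products $T'\theta$ sum to at most $2G$ over them. Adding the bounds in Theorem 3(iii) proves (a).

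**Variant (b).** Fix the starting point of a phase, and let a tilde mark quantities of the subsampled problem. A point reached in this phase is determined by how often each probe has been used. There are at most $(R+1)^p$ such points.

Fix one of them and a probe $\pi$ admissible there. The difference $\tilde\Gamma_\pi-\Gamma_\pi$ is a sum of independent centered terms, each of magnitude at most $\nu\Lambda$. With $\rho_j=sA_{jr}/y_j$, we have $|\ell_{\pi j}|\le2\Lambda\min\{1,|\rho_j|\}$. By Lemmas 2 and 1, the variance is at most
$$\nu\sum_jv_j\ell_{\pi j}^2\le36\nu\Lambda^2(4\bar M+\Gamma_\pi^-).$$
Bernstein's inequality and a union bound show that, with probability at least $1-\eta$,
$$|\tilde\Gamma_\pi-\Gamma_\pi|\le6\Lambda\sqrt{2Z\nu(4\bar M+\Gamma_\pi^-)}+Z\nu\Lambda\le\frac\sigma2\sqrt{\theta(4\bar M+\Gamma_\pi^-)}$$
for all these points and probes. By (5), $|\tilde\gamma_\pi-\gamma_\pi|\le\sigma\bar M$ throughout the phase.

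In particular, $\tilde M\le5\theta$ at the start. The thresholds decrease from phase to phase, as we verify below, so $\nu\le\theta\le R$. The kept weights therefore sum to at most $R+R^2\le B-1$. Hence Theorem 3 applies to the subsampled problem.

At every update, $\tilde M\ge(1-\sigma)\theta$. This gives $M\ge(1-2\sigma)\theta$ and $\bar M\le\frac98M$. The decrease in the original objective is then
$$\gamma_\pi\ge(1-3\sigma)(M-\sigma\bar M)-\sigma\bar M\ge(1-6\sigma)M\ge(1-9\sigma)\Delta ,$$
so the update is $\delta$-greedy.

If the phase ends before the budget is used up, then $\tilde M\le\theta/(1-\sigma)$. This gives $M\le\theta/(1-\sigma)^2\le2\theta$, so $M$ is at least halved and there are $O(\log R)$ phases. Since $\theta/\nu=\tilde O(k/\sigma^3)$, Theorem 3(iii) gives the time bound.

In both variants, the total failure probability is $R^{O(1)}\eta$, which is at most $\beta$ when $C$ is large enough. ∎

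## 4. THE FULL FACTORIZATION AND RELATIONS WITH OTHER METHODS

### 4.1 Cost of the alternating scheme

An *alternation* runs Algorithm 2(a) on each row of $W$ and then on each column of $H$. Each call may have its own budget and tolerance. The objective may include L1 penalties on either factor.

**Theorem 4.** *Suppose that $V$ has no zero row or column and that its nonzero entries are at least $1$. Let $\mathcal L_0<\infty$ be the initial objective value. Let $R$ bound $m$, $n$, $k$, $P$, $\sum_{ij}V_{ij}$, $\mathcal L_0$, $1/\delta$, $1/\beta$, the budgets and the inverse tolerances. With probability at least $1-\beta$, every update in $P$ alternations is $\delta$-greedy for its sub-problem, and the total time is*
$$\delta^{-5}\,\tilde O\big(Pk\,\mathrm{nnz}(V)+Tk+k^2\mathcal L_0\big),$$
*where $T$ is the total number of updates.*

*Proof.* Give each call failure probability $\beta/(P(m+n))$. As long as the calls succeed, the objective stays in $[0,\mathcal L_0]$. So every call starts with $\Delta\le\mathcal L_0$.

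The inequality $v\log(v/y)-v+y\ge y/2-v$ also gives $c_rx_r\le2(\mathcal L_0+\sum_{ij}V_{ij})$. Theorem 1(a) therefore applies with parameter $R^{O(1)}$, whatever the numerical range of the factors.

In one alternation, the terms $nk$ and the cost of forming the sub-problems sum to $O(k\,\mathrm{nnz}(V))$. The decreases $G$ of all calls in all alternations sum to at most $\mathcal L_0$, and $v_{\min}\ge1$ in each call. ∎

For example, suppose that there are no penalties and that the entries of the initial product $WH$ are within a constant factor of the mean of $V$. Then $\mathcal L_0=O\big(\log(2mn)\sum_{ij}V_{ij}\big)$. If the nonzero counts have bounded average, the last term costs as much as $\tilde O(k)$ multiplicative updates, once, however long the run is.

### 4.2 Methods for NMF with KL-divergence

Multiplicative updates [10] and the cyclic methods of [8, 7] spend order $k\,\mathrm{nnz}(V)$ time each time they update all variables once. The Newton method of Lesens, Cohen and Uçar [11] applies coordinate descent to quadratic models, at a cost of $O(mnk^2)$ per iteration. In Theorem 4, the guarantee refers to the true objective at every update, and the term quadratic in $k$ is not multiplied by the number of alternations.

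### 4.3 Methods for greedy selection

The rule that we approximate is called the maximum improvement rule by Nutini et al. [12]. They show, for smooth strongly convex problems, that a constant multiplicative error in Gauss–Southwell selection costs only a constant factor in the rate. Their exact implementation takes time proportional to the product of the row and column sparsities, which is $nk$ for dense $A$.

Dhillon, Ravikumar and Tewari [5] and Karimireddy et al. [9] reduce selection to similarity search, whose accuracy deteriorates as the residual becomes nearly orthogonal to all columns. Stich, Raj and Jaggi [13] maintain bounds on the gradient and guarantee at least the progress of uniform selection. All these methods assume Lipschitz derivatives, which (2) does not have, and read a column of $A$ at each update.

Several of our tools are borrowed:

- Sampling by squared magnitude appears in Clarkson, Hazan and Woodruff [4].
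- Sampling from the difference of two iterates is due to Carmon et al. [3].
- Detecting changed rows on dyadic intervals, and sampling rows through sketches, follow van den Brand et al. [1, 2].
- Summing noisy dyadic increments is the counter of Dwork et al. [6].
- Step 2 of Theorem 2 uses the classical Rademacher–Menshov chaining argument.

The contributions of this paper are the movement bound for the KL loss in Theorem 2, the protection against collapsing curvature in (14), and the resulting running times.

## 5. IMPLEMENTATION ISSUES

The results are complexity bounds in exact real arithmetic, and we report no experiments. The constant $K$ and the powers of $\log R$ and $1/\delta$ have not been optimized. With the stated parameters, the method should not be expected to beat CCD on problems of ordinary size.

A variable that starts at zero stays there until it is selected. A positive variable can shrink by a factor close to $\sigma$ in one update, but is never set exactly to zero. The loss from this restriction is included in $\delta$.

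## 6. DISCUSSION AND CONCLUSIONS

For count data, nearly greedy coordinate descent for the KL-divergence costs the same as its least squares counterpart, up to logarithmic factors and one additive term $\tilde O(k^2\mathcal L_0)$. For general data, its amortized cost per update is $\tilde O(k^3)$. We have bounded the cost of the updates, and make no new claim about how many are needed.

We did not obtain the bound $\tilde O(nk+Tk)$ for (2) with no further term. The largest extra cost comes from protecting each column separately in Step 4 of Algorithm 1. Whether it can be avoided remains open.
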